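# Deciding History-Free Probabilistic NetKAT by Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Smolka et al. that program equivalence is decidable for history-free Probabilistic NetKAT. The setting is theirs: finitely many packets, rational probabilities, and unrestricted union and iteration. The difficulty is to compute the Kleene star, which the known proof does by building an auxiliary Markov chain and making it absorbing. We show instead that the star is an affine combination of finitely many of its own unrollings. The coefficients are read off from the first linear dependence among the unrollings, as in minimal polynomial extrapolation. The proof uses only elementary linear algebra and the convergence of bounded monotone sequences.

## 1 Introduction

One way to decide whether two programs are equivalent is to compute their meanings and compare them. For finite-state programs without randomness, loops cause no trouble, since one can unroll a loop until its meaning stops changing. With randomness, every further unrolling may shift a little more probability, and the meaning of the loop is reached only in the limit.

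Probabilistic NetKAT (ProbNetKAT) [3, 12], which adds random choice to the network programming language NetKAT [1], is a case in point. A program in its *history-free* fragment maps a set of packets to a random set of packets. The iteration $p^*$ runs $p$ forever and collects every packet that appears along the way. Smolka, Kumar, Foster, Hsu, Kahn, Kozen, and Silva [11, Corollary 5.8] proved that equivalence in this fragment is decidable, where the packet space is finite and choice probabilities are rational.

Their argument, which also appears in [13], is the only earlier proof we know. It introduces a "small-step" Markov chain on pairs of packet sets and proves that this chain simulates the unrollings of $p^*$. It then identifies the saturated states, merges them, and proves that merging preserves the output. An analysis of communication classes shows that the merged chain is absorbing, and a spectral radius bound justifies the matrix inverse that gives its limit.

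None of these steps is needed. One unrolling is obtained from the previous one by a linear map on a finite-dimensional space, so the unrollings eventually become linearly dependent. The first dependence already determines their limit. This way of finding a limit is classical in numerical analysis [2]. Our observation is that it applies directly to the definition of $p^*$.

**Contributions and outline.** The contribution is a simpler, self-contained proof of the decidability theorem of [11], under the same assumptions. Section 2 shows the idea on an example, and Section 3 recalls the language. Section 4 contains the whole proof: a convergence lemma, a closed form for iteration (Theorem 4.2), and the decision procedure (Corollary 4.3). Section 5 applies the closed form to a while loop, and Section 6 explains why the method does not cover packet histories. Sections 7 and 8 discuss related work and conclude. Appendix A, on which nothing else depends, recovers the absorbing-chain formula of [11] as well.

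## 2 Overview

Suppose there is a single field $f$ with values $0$ and $1$, and let
$$p \;=\; (f\leftarrow 0)\oplus_{1/2}(f\leftarrow 1).$$
This is the program used in [11] to show that the small-step chain can fail to be absorbing.

Let $X_n$ be the input-output matrix of the $n$-th unrolling of $p^*$, which collects the packets seen in $n$ rounds. On input $\{0\}$, the output is $\{0\}$ with probability $2^{-n}$ and $\{0,1\}$ otherwise. Input $\{1\}$ is symmetric, and the inputs $\emptyset$ and $\{0,1\}$ are returned unchanged. No two of the $X_n$ are equal, but
$$X_0-3X_1+2X_2=0,\qquad\text{that is,}\qquad 2X_1-X_0=2X_2-X_1 .$$
Unrolling once more is a linear operation, so we may apply it to both sides as often as we like:
$$2X_1-X_0\;=\;2X_2-X_1\;=\;2X_3-X_2\;=\;\cdots$$
This constant sequence tends to $2[\![p^*]\!]-[\![p^*]\!]$. Hence
$$[\![p^*]\!]=2X_1-X_0 .$$
The general proof is the same calculation with more coefficients.

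## 3 Background on Probabilistic NetKAT

This section restates the definitions of [11, Section 3] in matrix notation.

### 3.1 Syntax

We are given finitely many fields, each with a finite range of values. A *packet* $\pi$ assigns a value $\pi.f$ to each field $f$, and $\pi[f:=v]$ is $\pi$ with $f$ set to $v$. The set $\mathsf{Pk}$ of packets is finite. The letters $a,b,c,d,e$ denote subsets of $\mathsf{Pk}$.

Predicates $t$ and history-free programs $p,q$ are generated by
$$
\begin{aligned}
t &::= \mathsf{drop}\mid \mathsf{skip}\mid f=v\mid t\,\&\,t\mid t\,;t\mid \neg t,\\
p,q &::= t\mid f\leftarrow v\mid p\,\&\,q\mid p\,;q\mid p\oplus_r q\mid p^*,
\end{aligned}
$$
where $v$ is in the range of $f$ and $r\in[0,1]\cap\mathbb Q$.

### 3.2 Semantics

A program maps each input set $a$ to a distribution over output sets. We write $[\![p]\!]_{ab}$ for the probability of output $b$ on input $a$. Thus $[\![p]\!]$ is a *stochastic* matrix indexed by $2^{\mathsf{Pk}}$: its entries are nonnegative and each row sums to $1$.

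On input $a$, the primitives $\mathsf{drop}$, $\mathsf{skip}$, $f=v$ and $f\leftarrow v$ return, respectively and with probability $1$,
$$\emptyset,\qquad a,\qquad \{\pi\in a\mid \pi.f=v\},\qquad \{\pi[f:=v]\mid\pi\in a\}.$$
The operators other than star are defined by
$$
\begin{aligned}
[\![\neg t]\!]_{ab}&=\sum_{c\,:\,a\setminus c=b}[\![t]\!]_{ac}, &
[\![p\,\&\,q]\!]_{ab}&=\sum_{c,d\,:\,c\cup d=b}[\![p]\!]_{ac}\,[\![q]\!]_{ad},\\[1ex]
[\![p\,;q]\!]&=[\![p]\!]\,[\![q]\!], &
[\![p\oplus_r q]\!]&=r\,[\![p]\!]+(1-r)\,[\![q]\!].
\end{aligned}
\tag{1}
$$
Each of these four operations is computable and sends rational stochastic matrices to rational stochastic matrices.

Iteration is defined through the *unrollings*
$$p^{(0)}=\mathsf{skip},\qquad p^{(n+1)}=\mathsf{skip}\,\&\,(p\,;p^{(n)}).$$
Row $a$ of $[\![p^*]\!]$ is the supremum over $n$ of row $a$ of $[\![p^{(n)}]\!]$, where distributions are ordered by
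$$\mu\sqsubseteq\nu\quad\iff\quad\sum_{b\supseteq c}\mu(b)\le\sum_{b\supseteq c}\nu(b)\ \text{ for all } c. \tag{2}$$
The sums in (2) determine the distribution, by downward induction on $c$, so $\sqsubseteq$ is a partial order. Lemma 4.1 below shows that the supremum exists.

We write $p\equiv q$ if $[\![p]\!]=[\![q]\!]$, and $p\le q$ if each row of $[\![p]\!]$ is $\sqsubseteq$ the corresponding row of $[\![q]\!]$.

## 4 Semantics of Iteration

Fix a program $p$ for which $B=[\![p]\!]$ is a rational stochastic matrix. (Corollary 4.3 will show by induction that every program has this property.) The matrices $X_n=[\![p^{(n)}]\!]$ are then rational and stochastic too. By (1), they satisfy
$$X_0=I,\qquad X_{n+1}=L(X_n),\qquad\text{where}\quad L(X)_{ab}=\sum_{a'}B_{aa'}\sum_{d\,:\,a\cup d=b}X_{a'd}. \tag{3}$$
The formula for $L$ makes sense for every real matrix $X$ indexed by $2^{\mathsf{Pk}}$, and it is linear in $X$.

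### 4.1 Convergence

We first check that the supremum defining $p^*$ is an ordinary limit.

**Lemma 4.1 (Pointwise Convergence).** *The matrix $[\![p^*]\!]$ is well defined and stochastic, and $X_n\to[\![p^*]\!]$ entrywise.*

*Proof.* Let $u_n(a,c)=\sum_{b\supseteq c}(X_n)_{ab}\in[0,1]$. Since $a\cup d\supseteq c$ exactly when $d\supseteq c\setminus a$, equation (3) gives
$$u_{n+1}(a,c)=\sum_{a'}B_{aa'}\,u_n(a',c\setminus a).$$
We have $u_0\le u_1$, because $u_0(a,c)=0$ unless $c\subseteq a$, and in that case $u_1(a,c)=1$. As $B$ is nonnegative, $u_n\le u_{n+1}$ follows by induction. So each sequence $u_n(a,c)$ converges to its supremum.

By downward induction on $c$, the entries
$$(X_n)_{ac}=u_n(a,c)-\sum_{b\supsetneq c}(X_n)_{ab}$$
converge as well. The limit $X_\infty$ is stochastic and satisfies $\sum_{b\supseteq c}(X_\infty)_{ab}=\sup_n u_n(a,c)$ for all $a,c$. By (2), each of its rows is the least upper bound of the corresponding rows of the $X_n$. ∎

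*Remark.* One may instead order distributions by their mass on all upward-closed families $V\subseteq 2^{\mathsf{Pk}}$, as in [12]. The supremum is the same. In the monotonicity argument, replace $c$ by $V$ and $c\setminus a$ by the upward-closed family $\{d\mid a\cup d\in V\}$.

### 4.2 Closed form

The $X_n$ lie in a rational vector space of dimension $4^{|\mathsf{Pk}|}$. So there is a least $k$ such that $X_0,\dots,X_k$ are linearly dependent over $\mathbb Q$, and $1\le k\le 4^{|\mathsf{Pk}|}$.

**Theorem 4.2 (Closed Form).** *For this $k$, let $\sum_{i=0}^k h_iX_i=0$, where the $h_i$ are rational and not all zero. Put $g_i=h_0+\dots+h_i$. Then $g_0+\dots+g_{k-1}\neq0$, and*
$$[\![p^*]\!]=\frac{g_0X_0+\dots+g_{k-1}X_{k-1}}{g_0+\dots+g_{k-1}}.$$

*Proof.* The $X_i$ are stochastic, so summing any one row of $\sum_i h_iX_i=0$ gives $g_k=0$. Set $g_{-1}=0$, and let $Y=\sum_{i=0}^{k-1}g_iX_i$ be the numerator. By (3),
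$$Y-L(Y)=\sum_{i=0}^{k}(g_i-g_{i-1})X_i=\sum_{i=0}^k h_iX_i=0 .$$
Hence $Y=L^n(Y)=\sum_{i=0}^{k-1}g_iX_{n+i}$ for every $n$. Letting $n\to\infty$ and using Lemma 4.1,
$$Y=(g_0+\dots+g_{k-1})\,[\![p^*]\!].$$
The numbers $g_0,\dots,g_{k-1}$ are not all zero, since the $h_i$ are not. The matrices $X_0,\dots,X_{k-1}$ are independent by the choice of $k$. So $Y\ne0$, and the scalar on the right is nonzero. ∎

**Corollary 4.3.** *Given a finite packet space and a history-free program $p$ with rational choice probabilities, the matrix $[\![p]\!]$ is rational, stochastic, and computable. Hence $p\equiv q$ and $p\le q$ are decidable for such programs.*

*Proof.* Use induction on the program. The primitives have explicit $0/1$ matrices, and (1) handles every operator but star. For $p^*$, compute $X_0,X_1,\dots$ from $[\![p]\!]$ by (3) until Gaussian elimination finds a linear dependence, and apply Theorem 4.2. The result is rational, and it is stochastic by Lemma 4.1. Both $p\equiv q$ and $p\le q$ then amount to finitely many comparisons of rational numbers. ∎

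## 5 Case Study: Loop Termination

Consider the following loop from [11], where the range of $f$ contains $0$ and at least one other value:
$$\mathsf{while}\ \neg(f=0)\ \mathsf{do}\ (\mathsf{skip}\oplus_r f\leftarrow0).$$
It denotes $q^*\,;(f=0)$, where $q=\neg(f=0)\,;(\mathsf{skip}\oplus_r f\leftarrow 0)$. Let $F$ be the $0/1$ matrix that sends $a$ to $a\cup\{\pi[f:=0]\mid\pi\in a\}$. For the body $q$, equation (3) gives $L(I)=rI+(1-r)F$ and $L(F)=F$, so
$$X_n=r^nI+(1-r^n)F.$$

If $r<1$, the first dependence is $rX_0-(1+r)X_1+X_2=0$. Then $g_0=r$ and $g_1=-1$, and Theorem 4.2 yields
$$[\![q^*]\!]=\frac{rX_0-X_1}{r-1}=F.$$
After the final test, the loop is equivalent to $f\leftarrow0$.

If $r=1$, the first dependence is $X_0-X_1=0$, so $[\![q^*]\!]=I$. The loop is then equivalent to the test $f=0$, and packets that enter it are lost. The procedure handles both cases without testing for termination.

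## 6 Full ProbNetKAT: An Obstacle

The full language has a primitive $\mathsf{dup}$ that records the current packet in a history. There the unrollings need not become dependent. On input $\{\pi\}$, the program $\mathsf{dup}^{(n)}$ returns the set of histories $\{\pi,\pi\pi,\dots,\pi^{n+1}\}$ with probability $1$, and distinct point masses are linearly independent. Our argument therefore does not decide equivalence in the presence of $\mathsf{dup}$. Kahn [4] has shown that several other problems about the full language are undecidable.

## 7 Related Work

The decidability theorem, and the plan of proving it by computing a stochastic matrix for each subprogram, are due to Smolka et al. [11]. Their construction underlies the McNetKAT verifier [13]. The statement of Lemma 4.1 is also theirs [11, Lemma 3.3]. They derive it from a weak convergence theorem for the full language [3], while we give a direct finite argument. Its two ingredients, monotonicity of the unrollings and inclusion–exclusion over upward-closed sets, appear in [12]. The view of probabilistic programs as linear operators goes back to Kozen [5].

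The algebra in Theorem 4.2 is a form of the *minimal polynomial extrapolation* of Cabay and Jackson [2], surveyed in [10]. Sidi analyzed such methods for singular linear systems [8] and for PageRank computations [9]. Sundaram and Hadjicostis [15] used the same idea to reach consensus in finitely many steps. The usual formulation looks for a dependence among the differences of consecutive iterates. Because our iterates are stochastic, a dependence among the iterates themselves suffices. We claim no novelty for extrapolation, but we have not seen it applied to ProbNetKAT.

Stopping a computation at a linear dependence is also familiar from equivalence tests for probabilistic automata [16]. Ong and Kozen [7] use a polynomial analogue of that technique to decide equivalence in a probabilistic Kleene algebra with multiset semantics.

Weighted NetKAT [14] has an exactly computable semantics that subsumes the guarded fragment of ProbNetKAT, and Lu et al. [6] compute its star symbolically. That star is a sum of matrix powers. It does not describe the joint distribution on packet sets produced by unrestricted union and iteration, which is the object computed here.

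## 8 Conclusion

Over a finite packet space and with rational probabilities, the star of a history-free ProbNetKAT program is a computable affine combination of finitely many unrollings. This follows from the linearity of unrolling and the convergence of the unrollings, and it makes equivalence decidable. The gain is in the proof: we do not claim a faster algorithm than that of [11, 13].

## References

[1] C. J. Anderson, N. Foster, A. Guha, J.-B. Jeannin, D. Kozen, C. Schlesinger, and D. Walker. NetKAT: Semantic foundations for networks. *POPL*, 2014.

[2] S. Cabay and L. W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. *SIAM J. Numer. Anal.* 13:734–752, 1976.

[3] N. Foster, D. Kozen, K. Mamouras, M. Reitblatt, and A. Silva. Probabilistic NetKAT. *ESOP*, 2016.

[4] D. M. Kahn. Undecidable problems for probabilistic network programming. *MFCS*, LIPIcs 83, 68:1–68:17, 2017.

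[5] D. Kozen. Semantics of probabilistic programs. *J. Comput. Syst. Sci.* 22(3):328–350, 1981.

[6] T. Lu, Q. Fu, K. Batz, O. Bøving, T. Ferreira, M. Moeller, N. Foster, and A. Silva. A fast quantitative analyzer for NetKAT. arXiv:2607.14420, 2026.

[7] S. Ong and D. Kozen. A decision procedure for probabilistic Kleene algebra with angelic nondeterminism. arXiv:2507.10980, 2025.

[8] A. Sidi. Application of vector extrapolation methods to consistent singular linear systems. *Appl. Numer. Math.* 6:487–500, 1990.

[9] A. Sidi. Vector extrapolation methods with applications to solution of large systems of equations and to PageRank computations. *Comput. Math. Appl.* 56:1–24, 2008.

[10] D. A. Smith, W. F. Ford, and A. Sidi. Extrapolation methods for vector sequences. *SIAM Review* 29(2):199–233, 1987.

[11] S. Smolka, P. Kumar, N. Foster, J. Hsu, D. Kahn, D. Kozen, and A. Silva. Probabilistic program equivalence for NetKAT. arXiv:1707.02772, 2017. Numbering follows the draft of March 2018.

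[12] S. Smolka, P. Kumar, N. Foster, D. Kozen, and A. Silva. Cantor meets Scott: Semantic foundations for probabilistic networks. *POPL*, 2017.

[13] S. Smolka, P. Kumar, D. M. Kahn, N. Foster, J. Hsu, D. Kozen, and A. Silva. Scalable verification of probabilistic networks. *PLDI*, 2019. arXiv:1904.08096.

[14] E. Suárez Acevedo, T. Ferreira, K. Batz, O. Bøving, N. Foster, and A. Silva. Weighted NetKAT: A programming language for quantitative network verification. *Proc. ACM Program. Lang.* 10 (PLDI), Article 240, 2026.

[15] S. Sundaram and C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. *American Control Conference*, 2007.

[16] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21(2):216–227, 1992.

## A Recovering the Small-Step Closed Form

Smolka et al. state their closed form [11, Theorem 5.7] for an auxiliary chain started in an arbitrary state. Decidability does not need this chain. For completeness, we derive their statement too, using their definitions.

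The states are pairs $(a,b)$, where $b$ is called the *accumulator*. Writing $[\varphi]$ for the indicator of $\varphi$, let
$$S_{(a,b),(a',b')}=[b'=a\cup b]\,B_{aa'},\qquad P_{(a,b),b'}=[b=b'].$$
Then $(S^nP)_{(a,b),b'}=\sum_{a'}S^n_{(a,b),(a',b')}$ is the probability that the accumulator equals $b'$ after $n$ steps.

**Proposition A.1.** *The limit $Z=\lim_n S^nP$ exists, and*
$$Z_{(a,b),b'}=\sum_{d\,:\,b\cup d=b'}[\![p^*]\!]_{ad}.$$
*In particular, Theorem 4.2 gives a computable closed form for $Z$.*

*Proof.* By Lemma 4.1, it suffices to show that $(S^{n+1}P)_{(a,b),b'}=\sum_{d:\,b\cup d=b'}(X_n)_{ad}$ for all $n$. For $n=0$, both sides equal $[b'=a\cup b]$. If the identity holds for $n$, then by (3),
$$(S^{n+2}P)_{(a,b),b'}=\sum_{a'}B_{aa'}\sum_{d\,:\,a\cup b\cup d=b'}(X_n)_{a'd}=\sum_{e\,:\,b\cup e=b'}(X_{n+1})_{ae}.\qquad∎$$

A state is *saturated* if every state reachable from it under $S$ has the same accumulator. Let $U$ be the $0/1$ matrix that sends each saturated state $(a,b)$ to $(\emptyset,b)$ and fixes all other states.

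Every program maps $\emptyset$ to $\emptyset$ with probability $1$, by induction using (1) and Lemma 4.1. So both $S$ and $U$ fix the states $(\emptyset,b)$. Listing these states first, we can write
$$SU=\begin{bmatrix}I&0\\R&Q\end{bmatrix},\qquad Z=\begin{bmatrix}I\\A\end{bmatrix}.$$

**Proposition A.2.** *The matrix $I-Q$ is invertible, $A=(I-Q)^{-1}R$, and $(SU)^n\to\begin{bmatrix}Z&0\end{bmatrix}$.*

*Proof.* Fix a state. Among the states it reaches under $S$ in one or more steps, any with a maximal accumulator is saturated, because accumulators only grow. Take a shortest path of positive length to a saturated state $(a',b')$. Its interior states are unsaturated, so $U$ fixes them. The same path with its endpoint replaced by $(\emptyset,b')$ therefore has positive probability under $SU$.

There are finitely many states, so for some $m$ every row sum of $Q^m$ is less than $1$. Hence $Q^n\to0$. In particular, $Qx=x$ forces $x=0$, so $I-Q$ is invertible.

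Next, $SZ=Z$ by the definition of $Z$. Also $UZ=Z$, since the rows of $Z$ at a saturated state $(a,b)$ and at $(\emptyset,b)$ are both the point mass on $b$. Thus $(SU)^nZ=Z$ for all $n$. For $n=1$ this reads $R+QA=A$, which gives the formula for $A$. For general $n$ it gives
$$(SU)^n=\begin{bmatrix}I&0\\A-Q^nA&Q^n\end{bmatrix}\longrightarrow\begin{bmatrix}I&0\\A&0\end{bmatrix}.\qquad∎$$
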